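# THE EVALUATION COMPLEXITY OF CONVEX QUADRATIC MINIMAX PROBLEMS WITH MANY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how many derivative evaluations are needed to minimize the maximum of $m$ convex quadratic functions of $n$ variables whose Hessians have a positive definite sum. One evaluation returns all function values and gradients at one point, together with one Hessian of the Lagrangian. A randomized algorithm is proposed which solves one convex subproblem per iteration and, with high probability, reaches relative accuracy $\theta$ after $\tilde O(n^{1/4}\log(1/\theta))$ evaluations. The number $m$ enters only through logarithms. A variant whose subproblems are quadratic programs needs $\tilde O(n^{1/3}\log(1/\theta))$ of them. When $m$ and $1/\theta$ are sufficiently large fixed powers of $n$, we prove that every randomized algorithm needs $\Omega(n^{1/4}/\log^2 n)$ evaluations, whereas every deterministic algorithm needs $\Omega(n)$.

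*Mathematics subject classification:* 90C47, 90C60, 68W20.

*Key words:* Minimax optimization, Evaluation complexity, Lagrangian Hessian, Randomized algorithms, Lower bounds.

## 1. Introduction

We consider the finite minimax problem

$$(P):\quad \min_{x\in\mathbf R^n}\ \phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x), \tag{1.1}$$

where each $f_i$ is a convex quadratic function with Hessian $A_i$. Such problems arise in worst-case least squares, as exact penalty forms of convex quadratically constrained programs, and as second-order models of smooth convex minimax problems. In discretized approximation and design problems, $m$ is often much larger than $n$.

Two families of second-order methods apply to (P). The first consists of sequential quadratic programming and trust-region methods [1–5], whose theory mainly concerns global convergence and the asymptotic rate. Wang, Wang and Wang [1] pointed out that forming all the individual Hessians, as in the method studied in [2, 3], takes many gradient evaluations. They therefore work with one approximate Hessian of the Lagrangian and one subproblem per iteration. Their concern leads to a basic question. If each evaluation supplies the gradients and only a single Lagrangian Hessian, even an exact one, how many evaluations does (P) require?

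The second family consists of interior-point methods. The logarithmic barrier needs $O(\sqrt m)$ such evaluations per digit of accuracy [6]. For $m\ge n^2$, this is no better than recovering all the $A_i$ from $n+1$ evaluations. Other barriers weaken the dependence on $m$ [7] or give about $\sqrt n$ iterations [8, 9], but they use the explicit data of the constraints. Cube-root iteration bounds are known for flow and regression problems [10, 11], at the price of a polynomial dependence on the accuracy. Without Hessians, even a single quadratic requires $\Omega(n)$ gradients, and randomization does not help [12]. We know of no earlier bound that is sublinear in $n$ for the above question when $m\ge n^2$.

In this paper we answer the question, up to logarithms, when $m$ and the reciprocal of the accuracy are large powers of $n$. We assume that $\sum_iA_i$ is positive definite, and we measure accuracy relative to a computable bound $G_0$ on the initial error. No constraint qualification or strict complementarity is needed.

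- First, for every $m$, a randomized algorithm reaches accuracy $\varepsilon$ with high probability after $\tilde O(n^{1/4}\log(G_0/\varepsilon))$ evaluations. A variant solves $\tilde O(n^{1/3}\log(G_0/\varepsilon))$ convex quadratic programs (Theorem 4.1).
- Second, if $m\ge n^7$, then every deterministic algorithm needs more than $n/2-1$ evaluations for accuracy $n^{-6}G_0$ (Theorem 5.1).
- Third, if $m\ge n^{18}$ and $n$ is large, then every randomized algorithm needs more than $n^{1/4}/\ln^2n$ evaluations for that accuracy (Theorem 5.2).

In this range, a deterministic method can do essentially no better than to form all the Hessians, while a randomized method needs only about the fourth root of that number of evaluations. The known advantage of randomization for finite sums [13] has a different origin, because there a query reveals only one function. Our bounds count evaluations and subproblems, not arithmetic operations.

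The algorithm draws on accelerated level methods [14, 15], the energy argument of [10], the use of leverage scores to replace $m$ by $n$ [8, 11, 16], and Nyström approximation [17]. The deterministic lower bound adapts the classical chain construction [18]. The randomized lower bound needs a different construction, since a single random gradient exposes such a chain. We hide a route through a switching network by means of products of random orthogonal matrices, in the spirit of Kilian's randomization [19], and then use a pointer-chasing argument as in communication complexity [20].

The rest of the paper is arranged as follows. Section 2 defines the evaluations and the random estimates. Section 3 states the algorithm, and Section 4 analyzes it. The lower bounds are proved in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and vector inequalities are componentwise. The notation $\tilde O$ hides powers of $\log(mn)$ and $\log\log(G_0/\varepsilon)$. We write

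$$\phi^*=\min_x\phi(x),\qquad A(w)=\sum_{i=1}^m w_iA_i,\qquad \bar A=\frac1m\sum_{i=1}^mA_i. \tag{1.2}$$

Standard concentration inequalities for Gaussian variables and the sphere are used as in [21].

## 2. Evaluations and Random Probes

The following assumption is in force throughout. It implies that (P) has a minimizer $x^*$.

**Assumption 1.** Each $f_i$ is quadratic with $A_i\succeq0$, and $\bar A\succ0$.

An *evaluation* at $(x,w)\in\mathbf R^n\times\mathbf R^m$ returns all $f_i(x)$, all $\nabla f_i(x)$, and the matrix $A(w)$. An algorithm has no other access to the problem, and it computes in exact real arithmetic. Once the gradients at the origin are known, one evaluation gives all the products $A_ig$ for a chosen vector $g$.

For a starting point $x_0$, let

$$G_0=\phi(x_0)-\min_if_i(x_0)+\max_i\nabla f_i(x_0)^T\bar A^{-1}\nabla f_i(x_0). \tag{2.1}$$

This quantity is affine invariant, is obtained from one evaluation, and is at least $\phi(x_0)-\phi^*$. An *$\varepsilon$-solution* is a point $x$ with $\phi(x)\le\phi^*+\varepsilon$.

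For $\lambda>0$, define

$$\Psi(\lambda)=\ln\det A(\lambda)+\frac nm\sum_i\ln\lambda_i,\qquad
\psi_i(\lambda)=\frac{\partial\Psi}{\partial\lambda_i}=\operatorname{tr}\big(A(\lambda)^{-1}A_i\big)+\frac n{m\lambda_i}. \tag{2.2}$$

**Lemma 2.1.** *Let $\lambda>0$, $\pi\ge0$ and $t>0$.*

(1) *$\Psi$ is concave, $\Psi(t\lambda)=\Psi(\lambda)+2n\ln t$, $\psi(t\lambda)=\psi(\lambda)/t$, and $\lambda^T\psi(\lambda)=2n$.*

(2) *$0<\psi(\lambda+\pi)\le\psi(\lambda)$, $A_i\preceq\psi_i(\lambda)A(\lambda)$, and $\ln\psi_i$ is convex.*

(3) *$\sum_i\min\{\pi_i,\lambda_i\}\,\psi_i(\lambda)\le2\big(\Psi(\lambda+\pi)-\Psi(\lambda)\big)$.*

*Proof.* Part (1) follows from (2.2). The first two claims of (2) hold because inversion reverses the semidefinite order and the trace bounds the largest eigenvalue. For $a\ne0$, the function

$$\frac1{a^TA(\lambda)^{-1}a}=\min\{x^TA(\lambda)x:\ a^Tx=1\}$$

is positive and concave in $\lambda$. Hence $\psi_i$ is a sum of log-convex functions, and so it is log-convex.

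For (3), put $\pi'_i=\min\{\pi_i,\lambda_i\}$. Then

$$\Psi(\lambda+\pi)-\Psi(\lambda)\ge\Psi(\lambda+\pi')-\Psi(\lambda)\ge\psi(\lambda+\pi')^T\pi'\ge\psi(2\lambda)^T\pi'=\tfrac12\psi(\lambda)^T\pi'.\qquad\square$$

A *probe at $\lambda$* is a fresh Gaussian vector with mean zero and covariance $A(\lambda)^{-1}$. From $q$ probes $g_1,\dots,g_q$ we form

$$\hat\psi_i(\lambda)=\frac32\Big(\frac1q\sum_{l=1}^qg_l^TA_ig_l+\frac n{m\lambda_i}\Big).$$

By Bernstein's inequality there is an absolute constant $c_0>0$ such that, with probability at least $1-2me^{-c_0q}$,

$$\psi(\lambda)\le\hat\psi(\lambda)\le2\psi(\lambda). \tag{2.3}$$

Probes also give low-rank models of all the Hessians at once. Let the columns of $Y$ be $r\ge2$ probes at $\lambda$, and define the *sketches*

$$\hat A_i=A_iY(Y^TA_iY)^+Y^TA_i,\qquad \zeta=16/r,$$

where $+$ denotes the pseudoinverse. For $r=0$ we set $\hat A_i=0$ and $\zeta=1$.

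**Lemma 2.2.** *We always have $0\preceq\hat A_i\preceq A_i$. Moreover,*

$$A_i-\hat A_i\preceq\zeta\,\psi_i(\lambda)A(\lambda),\qquad i=1,\dots,m, \tag{2.4}$$

*holds surely if $r=0$, and with probability at least $1-me^{-r/32}$ if $r\ge2$.*

*Proof.* The case $r=0$ is in Lemma 2.1. For $r\ge2$, change coordinates so that $A(\lambda)=I$, and fix $i$ with $A_i\ne0$. Then $\hat A_i=A_i^{1/2}\Pi A_i^{1/2}$, where $\Pi$ projects onto the range of $A_i^{1/2}Y$. This gives the first claim, and also

$$\|A_i-\hat A_i\|=\max\{\|A_i^{1/2}y\|^2:\ \|y\|\le1,\ Y^TA_i^{1/2}y=0\}.$$

If this exceeds $R^2=16\operatorname{tr}(A_i)/r$, then $\ker Y^T$ meets the set $S$ of unit vectors in the ellipsoid $\{A_i^{1/2}y/R:\|y\|\le1\}$. For a standard Gaussian vector $g$, the width $W=\mathbf E\max_{s\in S}g^Ts$ is at most $\sqrt{\operatorname{tr}A_i}/R=\sqrt r/4$.

Gordon's theorem [22], with Gaussian concentration, states that $\ker Y^T$ meets a closed subset of the sphere of width $W<\sqrt{r-1}$ with probability at most $\exp(-(\sqrt{r-1}-W)^2/2)$. Here this is at most $e^{-r/32}$. A union bound over $i$ completes the proof. □

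We call an estimate *correct* if it satisfies (2.3) or (2.4), respectively.

## 3. The Algorithm

The algorithm maintains a point $y$, weights $\lambda>0$, a level $\tau$ and an error bound $G$. This state is called *centered* if

$$\tau-f_i(y)\ge\psi_i(\lambda),\qquad i=1,\dots,m, \tag{3.1a}$$

$$\min_x\sum_i\lambda_i(f_i(x)-\tau)\ge-800n, \tag{3.1b}$$

$$\tau-\phi^*\le G\le800n/\|\lambda\|_1. \tag{3.1c}$$

In a centered state, $y$ is a $G$-solution. Each *phase* tries to reach the lower level $\tau'=\tau-G/3$. It uses

$$b_i=\frac{\tau-f_i(y)}4,\qquad h_i=f_i-\tau'+b_i,\qquad E(\mu)=\min_x\sum_i\mu_ih_i(x), \tag{3.2}$$

and the parameters

$$\Lambda=\lceil\log_2(12800m)\rceil,\quad \alpha=\frac1{\max\{8\Lambda,(n\zeta)^{1/3}\}},\quad \Delta=\frac1{200\zeta\alpha^2\Lambda},\quad N=\Big\lceil\frac\Lambda\alpha\Big\rceil.$$

Within a phase we keep an iterate $x$, weights $\mu$, earlier weights $\omega\le\mu$, and the vector $v$ of model errors of the last accepted step. Let $z$ be the minimizer defining $E(\mu)$, and let $p=(1-\alpha)x+\alpha z$. Define

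$$D(d)=\tfrac12d^TA(\mu)d,\qquad
\rho_i(d)=\frac{h_i(p)-(1-\alpha)h_i(x)}\alpha+\nabla f_i(p)^Td+\frac\alpha2d^T\hat A_id.$$

With $c=2\hat\psi(\mu)+v/\alpha$, the subproblem is

$$\begin{cases}\displaystyle\min_{(d,u)\in\mathbf R^{n+m}}\ D(d)-\omega^Tu,\\ \text{s.t.}\quad \rho_i(d)+u_i\le0,\quad 0\le u_i\le c_i,\quad i=1,\dots,m.\end{cases} \tag{3.3}$$

It is a convex quadratic program if $r=0$. Otherwise its constraints are convex quadratics whose Hessians are known and have rank at most $r$.

**Algorithm 3.1.**

**step 0** (Initialization) Given $x_0$, $\varepsilon$, $q$ and $r$, set $\lambda_i^0=1/m$ and

$$\lambda_i^{t+1}=\frac{\lambda_i^t\hat\psi_i(\lambda^t)}{\sum_l\lambda_l^t\hat\psi_l(\lambda^t)}\quad(0\le t<\Lambda),\qquad \bar\lambda=\frac1\Lambda\sum_{t=0}^{\Lambda-1}\lambda^t.$$

Set $y=x_0$, $\lambda=n\bar\lambda/(\Lambda G_0)$, $\tau=\phi(x_0)+8\Lambda G_0$ and $G=9\Lambda G_0$.

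**step 1** (Start of a phase) If $G\le\varepsilon$, return $y$. Otherwise define (3.2), draw the sketches $\hat A_i$ at $\lambda$, and set $x=y$, $\mu=\omega=\lambda/8$, $v=0$, $j=0$.

**step 2** (Trial step) Form (3.3). If it has no KKT point, go to *step 5*. Otherwise let $(d,u)$ be a solution, with multipliers $\pi\ge0$ for the constraints $\rho_i(d)+u_i\le0$.

**step 3** (Acceptance) If $D(d)\le\Delta$, accept the step and set

$$x:=p+\alpha d,\qquad v_i:=\tfrac12\alpha^2d^T(A_i-\hat A_i)d,\qquad\omega:=\mu,\qquad j:=j+1.$$

**step 4** (Update of the weights) Set $\mu:=\mu+\pi$. If $E(\mu)+b^T\mu>0$, go to *step 5*. If $j<N$, go to *step 2*. Otherwise set

$$(y,\lambda,\tau,G):=\big(x,\ \mu,\ \tau',\ \min\{2G/3,\ 800n/\|\mu\|_1\}\big)$$

and go to *step 1*.

**step 5** (Rejection of the level) Keep $y,\lambda,\tau$, set $G:=2G/3$, and go to *step 1*.

**Remark 3.1.** The ellipsoid $D(d)\le\Delta$ plays the role of a trust region, and an accepted step need not decrease $\phi$. No correction subproblem is solved. Instead, the model error $v$ is passed to the next subproblem through $c$. An iteration uses $q+O(1)$ evaluations, and the sketches use $r+O(1)$ evaluations per phase.

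Since $h_i$ is quadratic,

$$h_i(p+\alpha d)=(1-\alpha)h_i(x)+\alpha\rho_i(d)+\tfrac12\alpha^2d^T(A_i-\hat A_i)d. \tag{3.4}$$

Moreover $p+\alpha d=(1-\alpha)x+\alpha(z+d)$. Convexity and $\hat A_i\preceq A_i$ therefore give

$$\rho_i(d)\le h_i(z+d)\qquad\text{for all }d. \tag{3.5}$$

The next two lemmas justify steps 0 and 5. The averaging argument in the first is due to Cohen, Cousins, Lee and Yang [16].

**Lemma 3.1.** *If the estimates in step 0 are correct, then the initial state is centered.*

*Proof.* The denominators in step 0 are at most $4n$. Hence

$$\prod_{t<\Lambda}\frac{\psi_i(\lambda^t)}{4n}\le\frac{\lambda_i^\Lambda}{\lambda_i^0}\le m.$$

Log-convexity gives $\psi_i(\bar\lambda)\le4nm^{1/\Lambda}\le8n$. Thus $\psi_i(\lambda)\le8\Lambda G_0$, which proves (3.1a).

Since $A(\bar\lambda)\succeq\bar A/\Lambda$, expansion at $x_0$ and (2.1) give

$$\phi^*\ge\min_x\sum_i\bar\lambda_if_i(x)\ge\phi(x_0)-\Lambda G_0=\tau-9\Lambda G_0.$$

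This yields (3.1b) and (3.1c). □

**Lemma 3.2.** *If a phase starts from a centered state and ends in step 5, then the new state is centered.*

*Proof.* It suffices to show that $\tau-\phi^*<2G/3$. Suppose not. Then $x^\circ=(y+x^*)/2$ satisfies

$$f_i(x^\circ)\le\tfrac12(\tau+\phi^*)-2b_i\le\tau'-2b_i,$$

so $h_i(x^\circ)\le-b_i<0$. By (3.5), every subproblem satisfies Slater's condition at $d=x^\circ-z$, $u=0$. Its minimum is attained, so it has a KKT point. Also $E(\mu)\le\sum_i\mu_ih_i(x^\circ)\le-b^T\mu$. Hence step 5 is never reached, a contradiction. □

## 4. Convergence Analysis

### 4.1. Analysis of one phase

In this subsection the phase starts from a centered state, and its estimates are correct. In particular,

$$\psi_i(\lambda)\le4b_i,\qquad n/\lambda_i\le4mb_i. \tag{4.1}$$

The KKT conditions of (3.3) say that $d$ minimizes $D+\sum_i\pi_i\rho_i$ over $\mathbf R^n$, that $\pi_i\rho_i(d)=-\pi_iu_i$, and that

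$$u_i>0\ \Rightarrow\ \pi_i\le\omega_i,\qquad u_i<c_i\ \Rightarrow\ \pi_i\ge\omega_i. \tag{4.2}$$

**Lemma 4.1.** *After any update of $\mu$, let $S$ be the sum of the values $D(d)$ over the iterations of the phase so far. Then*

$$E(\mu)\ge\tfrac12S-\tfrac12b^T\mu-200n. \tag{4.3}$$

*If the level is not rejected at this update, then*

$$S+b^T\mu\le400n. \tag{4.4}$$

*Proof.* For every $d'$ we have $\sum_i\mu_ih_i(z+d')=E(\mu)+D(d')$. By (3.5) and the KKT conditions,

$$E(\mu+\pi)\ge E(\mu)+\min_{d'}\Big\{D(d')+\sum_i\pi_i\rho_i(d')\Big\}=E(\mu)+D(d)-\pi^Tu.$$

By (4.2), (2.3), $\omega\le\mu$ and Lemma 2.1(3),

$$\pi^Tu\le\sum_i\min\{\pi_i,\omega_i\}c_i\le8\big(\Psi(\mu+\pi)-\Psi(\mu)\big)+\omega^Tv/\alpha.$$

Let $D^-$ be the value of $D(d)$ at the most recent earlier accepted step, or zero if there is none. Step 3 gives $\omega^Tv/\alpha\le\alpha D^-$. If the current step is not accepted, then $D^-\le\Delta<D(d)$. Each accepted step supplies $D^-$ for at most one later accepted step. Therefore the terms $\omega^Tv/\alpha$ add up to at most $\alpha S\le S/2$.

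By (3.1b), $E(\lambda/8)\ge-100n$. Summing over the iterations gives

$$E(\mu)\ge-100n+\tfrac12S-8\big(\Psi(\mu)-\Psi(\lambda/8)\big).$$

The tangent inequality for $\Psi$ at $64\lambda$, with (4.1), gives

$$\Psi(\mu)-\Psi(\lambda/8)\le2n(\ln512-1)+\frac{\psi(\lambda)^T\mu}{64}\le11n+\frac{b^T\mu}{16}.$$

This proves (4.3). Combining it with $E(\mu)+b^T\mu\le0$ proves (4.4). □

**Lemma 4.2.** *If the phase ends in step 4, then the new state is centered.*

*Proof.* Let $\mu$ be the final weights. By Lemma 4.1,

$$\min_x\sum_i\mu_i(f_i(x)-\tau')=E(\mu)-b^T\mu\ge-\tfrac32b^T\mu-200n\ge-800n.$$

This is (3.1b). Evaluating the sum at $x^*$ gives $\tau'-\phi^*\le800n/\|\mu\|_1$. Since also $\tau'-\phi^*\le2G/3$, we obtain (3.1c).

It remains to prove (3.1a). Fix $i$ and put $\psi^+=\psi_i(\mu)$. Let $x^j,u^j,v^j$ be produced by the $j$th accepted step, and let $\mu^j,c^j$ be the data of its subproblem. Set $x^0=y$, $v^0=0$, $\mu^0=\lambda/8$ and $\mu^{N+1}=\mu$.

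Call $j$ *deficient* if $u_i^j<c_i^j$. The $j$th accepted step uses $\omega=\mu^{j-1}$, so (4.2) gives $\mu_i^{j+1}\ge2\mu_i^{j-1}$ whenever $j$ is deficient. By (4.4) and (4.1),

$$\mu_i\le400n/b_i\le12800m\,\mu_i^0.$$

Treating odd and even $j$ separately, we see that at most $2\Lambda$ indices are deficient.

Since $A(\lambda)\preceq8A(\mu^j)$, (2.4) and (4.1) give

$$0\le v_i^j\le32\zeta\alpha^2\Delta\,b_i\le\frac{b_i}{6\Lambda}. \tag{4.5}$$

Define $\gamma_j=h_i(x^j)-v_i^j+2\psi^+$. By (3.4),

$$\gamma_j\le(1-\alpha)\gamma_{j-1}+\big(v_i^{j-1}+2\alpha\psi^+-\alpha u_i^j\big).$$

If $j$ is not deficient, the term in parentheses is nonpositive, because $\hat\psi_i(\mu^j)\ge\psi^+$. Otherwise it is at most $b_i/(6\Lambda)+2\alpha\psi^+$.

Furthermore, $\gamma_0\le G/3+2\psi^+$, and $G\le3200mb_i$ by (3.1c) and (4.1). As $(1-\alpha)^N\le1/(12800m)$, we obtain

$$h_i(x^N)+2\psi^+=\gamma_N+v_i^N\le\frac{b_i}{12}+\frac{\psi^+}2+\frac{(2\Lambda+1)b_i}{6\Lambda}+4\Lambda\alpha\psi^+\le b_i+\psi^+.$$

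Thus $\tau'-f_i(x^N)\ge\psi^+$, as required. □

### 4.2. Global complexity

**Theorem 4.1.** *Suppose that Assumption 1 holds, $0<\varepsilon\le G_0$ and $0<\delta\le1/2$. Put*

$$K=\lceil\log_{3/2}(9\Lambda G_0/\varepsilon)\rceil,\qquad\Gamma=\ln(2mnK/\delta),\qquad q=\lceil C\Gamma\rceil,$$

*where $C$ is a sufficiently large absolute constant. For each of the following choices of $r$, with probability at least $1-\delta$, Algorithm 3.1 returns an $\varepsilon$-solution within the stated bounds.*

(1) *If $r=\lceil n^{1/4}+32\Gamma\rceil$, it uses $O\big((n^{1/4}+\Lambda)\Lambda K\big)$ iterations and $O\big((n^{1/4}+\Lambda)\Lambda\Gamma K\big)$ evaluations.*

(2) *If $r=0$, it uses $O\big((n^{1/3}+\Lambda)\Lambda K\big)$ iterations, each with one convex quadratic program and $O(\Gamma)$ evaluations.*

*Proof.* As long as the estimates are correct, all states are centered by Lemmas 3.1, 3.2 and 4.2. Every phase multiplies $G$ by at most $2/3$. Hence there are at most $K$ phases, and the output is an $\varepsilon$-solution.

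A phase has at most $N$ accepted steps. By (4.4), the number of its other iterations is at most

$$400n/\Delta+1=O(n\zeta\alpha^2\Lambda)+1.$$

Thus a phase has $O\big(((n\zeta)^{1/3}+\Lambda)\Lambda\big)$ iterations. We have $(n\zeta)^{1/3}=O(n^{1/4})$ in case (1), and $\zeta=1$ in case (2). Remark 3.1 then gives the evaluation counts.

The same counts bound the number of estimates made up to the first incorrect one. Every estimate uses fresh probes. By (2.3), Lemma 2.2 and a union bound, an incorrect estimate occurs with probability at most $\delta$. □

**Remark 4.1.** If the $A_i$ are given explicitly, one may take $\hat\psi=\psi$, and part (2) becomes a deterministic bound on the number of quadratic programs. For smooth convex $f_i$, the theorem applies to the second-order model at any point where $\sum_i\nabla^2f_i\succ0$. An evaluation of that model requires one Lagrangian Hessian and one directional derivative of the Jacobian.

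## 5. Lower Bounds

In this section $x_0=0$, and the weights $w$ in an evaluation may have arbitrary signs. The auxiliary notation is independent of Sections 3 and 4.

### 5.1. Deterministic algorithms

**Theorem 5.1.** *Let $n\ge4$ and $m\ge n^7$. For every deterministic algorithm making $T\le n/2-1$ evaluations, there is a problem satisfying Assumption 1 on which its output is not an $n^{-6}G_0$-solution.*

*Proof.* Put $\beta=n^{-3}$. Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbf R^m$ of dimension at most $n$. Some coordinate vector $e_i$ satisfies $\|\Pi e_i\|^2\le n/m\le\beta^2$. Thus $c=e_i-\Pi e_i$ is orthogonal to the subspace and satisfies

$$\min_lc_l\ge-\beta,\qquad\max_lc_l\ge1-\beta. \tag{5.1}$$

Let $(x_t,w_t)$ be the $t$th query, and let $x_{T+1}$ be the output. When $x_t$ is presented, choose a unit vector $u_t$ orthogonal to $x_1,\dots,x_t,u_1,\dots,u_{t-1}$. Also choose $c^{t-1}$ orthogonal to $w_1,\dots,w_{t-1}$ and satisfying (5.1), with $c^0=e_1$. Define

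$$f_i(x)=\sum_{j=0}^Tc_i^j(\xi_j-\xi_{j+1})^2+5\beta\|x\|^2,\qquad\xi_0=1,\quad\xi_j=u_j^Tx\quad(j\ge1).$$

The terms with $j\ge t$ contribute nothing to the values and gradients at $x_t$, or to $A(w_t)$. Hence each query can be answered when it is made, consistently with the final problem.

The quadratic part of $\sum_j(\xi_j-\xi_{j+1})^2$ is at most $4\|x\|^2$, and the whole sum is at most $2+4\|x\|^2$. By (5.1), it follows that $A_i\succeq2\beta I$ and

$$\phi(x)\ge\max_j(\xi_j-\xi_{j+1})^2-2\beta.$$

At the output, $\xi_{T+1}=0$, so $\phi(x_{T+1})\ge(T+1)^{-2}-2\beta$. On the other hand, $\phi(u_1+\dots+u_{T+1})=5\beta(T+1)$. The error is therefore at least

$$4n^{-2}-(2+5n/2)n^{-3}\ge n^{-2}.$$

Since $G_0\le1+2n^3<n^4$, the theorem follows. □

### 5.2. Randomized algorithms

Let $n$ be large, and set

$$T=\lfloor n^{1/4}/\ln^2n\rfloor,\quad k=13T,\quad L=\lceil17\log_2n\rceil,\quad\ell=3L,\quad N=(T+1)L,\quad\eta=n^{-4}.$$

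We first show how to hide one sign from probes that are fixed in advance. We write $P_X$ for the orthogonal projection onto a subspace $X$.

**Lemma 5.1.** *Fix subspaces $X_0,\dots,X_\ell\subset\mathbf R^k$ of dimension at most $T$. Let $u$ be uniform on the unit sphere, let $O_1,\dots,O_\ell$ be Haar orthogonal matrices, and let $g$ be standard Gaussian, all independent. For $s=\pm1$, consider the observation*

$$u,\qquad\big(O_i|_{X_{i-1}},\ O_i^T|_{X_i}\big)_{i=1}^\ell,\qquad b=sO_\ell\cdots O_1u+\eta g. \tag{5.2}$$

*The two laws of this observation have total variation distance at most $n^{-20}$ for large $n$.*

*Proof.* We couple $O_i$ with Haar matrices $\tilde O_i$ that have the same observed restrictions. Put

$$p_0=u,\quad\tilde p_0=-u,\quad p_i=O_ip_{i-1},\quad\tilde p_i=\tilde O_i\tilde p_{i-1},\quad d_i=p_i-\tilde p_i.$$

Let $V=X_{i-1}+O_i^TX_i$. Given its observed restrictions, the law of $O_i$ is invariant under right multiplication by orthogonal maps that fix $V$ pointwise. Choose such a map $R_i$ which aligns the $V^\perp$-component of $\tilde p_{i-1}$ with that of $p_{i-1}$, and set $\tilde O_i=O_iR_i$. The map $R_i$ depends only on the past and on the observed restrictions. Hence $\tilde O_i$ is Haar, is independent of the past, and has the same restrictions as $O_i$.

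By construction,

$$\|d_i\|^2=\|P_Vd_{i-1}\|^2+\Big(\sqrt{1-\|P_Vp_{i-1}\|^2}-\sqrt{1-\|P_V\tilde p_{i-1}\|^2}\Big)^2.$$

Both $p_{i-1}$ and $\tilde p_{i-1}$ are uniform on the sphere and independent of $V$, and $\dim V\le2k/13$. Except with probability $O(e^{-ck})$, where $c>0$ is absolute, both squared projections are at most $1/2$. In that case $\|d_i\|^2\le2\|P_Vd_{i-1}\|^2$.

The orthogonal complement of $X_{i-1}$ in $V$ has dimension at most $T$. Its law is rotation invariant in $X_{i-1}^\perp$, which has dimension at least $12T$. With $D_i=\mathbf E\|d_i\|^2$, this gives

$$\mathbf E\|P_Vd_{i-1}\|^2\le\mathbf E\|P_{X_{i-1}}d_{i-1}\|^2+D_{i-1}/12.$$

Also $P_{X_i}d_i=P_{X_i}O_id_{i-1}$, so $\mathbf E\|P_{X_i}d_i\|^2\le D_{i-1}/13$. Therefore

$$D_i\le(D_{i-1}+D_{i-2})/6+O(e^{-ck}),\qquad i\ge2.$$

Since $D_0,D_1\le4$, induction gives $D_\ell\le8\cdot2^{-\ell}+O(e^{-ck})=O(n^{-51})$.

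Use the $O_i$ for $s=1$ and the $\tilde O_i$ for $s=-1$. Given these matrices and $u$, the observations differ only in the Gaussian vector $b$, whose mean is $p_\ell$ or $\tilde p_\ell$. The total variation distance is thus at most $\mathbf E\|d_\ell\|/\eta=O(n^{-21})$. □

**The network.** There is a wire $(j,e)$ for each $0\le j\le N$ and each label $e\in\{0,1\}^L$. Layer $j$ joins the wires with first index $j-1$ to those with first index $j$. It has one *switch* for each pair of labels that differ only in coordinate $j\bmod L$. A switch $v$ has a uniform random sign $s_v$. It passes its two inputs straight through if $s_v=1$, and exchanges them if $s_v=-1$.

Divide the layers into $T+1$ *segments* of $L$ consecutive layers. Segment $a$ defines a permutation $\sigma_a$ of the labels. Put $e_0=0$ and $e_a=\sigma_a(e_{a-1})$. Within a segment there is exactly one path from a given input label to a given output label, and following it prescribes $L$ signs.

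Each switch also has its own $u_v,O_{v,1},\dots,O_{v,\ell},g_v,b_v$ as in (5.2), with $s=s_v$. The data of different switches are independent.

**The functions.** Let $\xi$ be a vector with one scalar $\xi_{j,e}$ for each wire, and with *registers* $z_{v,0},\dots,z_{v,\ell}\in\mathbf R^k$ for each switch. For a switch with input values $y_1,y_2$ and output values $y_1',y_2'$, define

$$\begin{aligned}F_v(\xi)={}&(y_1'+y_2'-y_1-y_2)^2+\|z_{v,0}-(y_1-y_2)u_v\|^2\\&+\sum_{i=1}^\ell\|z_{v,i}-O_{v,i}z_{v,i-1}\|^2+(y_1'-y_2'-b_v^Tz_{v,\ell})^2.\end{aligned} \tag{5.3}$$

A small value of $F_v$ forces the switch to nearly preserve the sum of its inputs and to nearly multiply their difference by $s_v$. We add the input functions $(\xi_{0,0}-1)^2$ and $\xi_{0,e}^2$ for $e\ne0$. List all these functions as $F_i$. Both their number and the dimension of $\xi$ are at most $n^{18}$.

Let $\Phi$ be a matrix with $n$ rows, one column for each coordinate of $\xi$, and independent $\mathcal N(0,1/n)$ entries. Let the $W_i$ be independent symmetric matrices, standard Gaussian for the Frobenius inner product. These are independent of each other and of the switches. The random problem is

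$$f_i(x)=F_i(\Phi^Tx)+\tfrac\eta2\,x^T(W_i+2nI)x. \tag{5.4}$$

**Lemma 5.2.** *There is an event $\mathcal G$ of probability $1-o(1)$ on which $A_i\succeq n^{-3}I$ for all $i$, $G_0\le17n^3$, and the following holds. If $x$ is an $n^{-1/2}$-solution and $\xi=\Phi^Tx$, then $e_{T+1}$ is the only label $e$ with $\xi_{N,e}>1/2$.*

*Proof.* Let $\xi^*$ equal one on the wires of the route from $e_0$, and zero on the other wires. Give it the registers $z_{v,i}=(y_1-y_2)O_{v,i}\cdots O_{v,1}u_v$. Then $\|\xi^*\|^2=O(N\ell)$, and $\xi^*$ is independent of $\Phi$.

Let $\mathcal G$ be the event that all $\|g_v\|$ and $\|W_i\|$ are at most $n$, all columns of $\Phi$ have norm at most $2$, and

$$\|\Phi\xi^*\|\le2\|\xi^*\|,\qquad\|\Phi^T\Phi\xi^*-\xi^*\|_\infty\le C_1\|\xi^*\|\sqrt{(\ln n)/n}.$$

For a large absolute constant $C_1$, Gaussian concentration and Bernstein's inequality give $\Pr(\mathcal G)=1-o(1)$.

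On $\mathcal G$ we have $A_i\succeq n^{-3}I$ and $f_i(x)\ge F_i(\Phi^Tx)$. At the origin, all values lie in $\{0,1\}$ and all gradients have norm at most $4$. Thus $G_0\le17n^3$.

Each $F_i$ is the squared norm of an affine map with Lipschitz constant $O(1)$ that involves $O(k\ell)$ coordinates. Also $F_i(\xi^*)\le(\eta n)^2$. Hence

$$\phi^*\le\phi(\Phi\xi^*)=O\Big(\frac{k\ell\cdot N\ell\ln n}n\Big)+O(n^{-2})=O(n^{-1/2}).$$

An $n^{-1/2}$-solution therefore has $F_i(\xi)=O(n^{-1/2})$ for all $i$. By (5.3), each output of a switch then differs from the input routed to it by at most

$$O(\sqrt\ell\,n^{-1/4})+\eta n\max\{|y_1|,|y_2|\}.$$

By induction over the layers, every wire value differs from its value in $\xi^*$ by $O(N\sqrt\ell\,n^{-1/4})=O((\ln n)^{-1/2})$. This is less than $1/2$ for large $n$. □

Next we replace exact evaluations by a game in which the query points and the Hessian answers have short descriptions. *Rounding* means replacing each entry by the nearest multiple of $n^{-C_2}$ in $[-n^{C_2},n^{C_2}]$, where $C_2$ is a large absolute constant. Let $H_i$ be the Hessian of $F_i(\Phi^Tx)$.

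**The game.** The matrix $\Phi$, the player's random choices, and all pairs $(u_v,b_v)$ are public at time zero. In round $t=1,\dots,T$, the player uses the public information to choose a rounded point $\hat x_t$ and a weight vector $w_t$. Every segment then announces:

- the vectors $O_{v,i}z_{v,i-1}$ and $O_{v,i}^Tz_{v,i}$ for all its switches, where the $z_{v,i}$ are the registers of $\Phi^T\hat x_t$;
- the rounded sum of $w_{t,v}H_v$ over its switches.

The player wins by naming $e_{T+1}$ after round $T$. Let $\mathcal F_t$ denote the public information after round $t$.

**Lemma 5.3.** *Consider an algorithm that makes $T$ evaluations of (5.4). Let $p$ be the probability that $\mathcal G$ holds and the output is an $n^{-1/2}$-solution. Then some player wins with probability at least $p-o(1)$.*

*Proof.* Extend the algorithm arbitrarily to problems outside $\mathcal G$. The affine parts of the $f_i$ are public. By the Gram–Schmidt process, we may assume that the query points $x_t$ are orthonormal, and likewise the $w_t$.

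Regard $H=(H_i)$ and $W=(W_i)$ as vectors in the Euclidean space of tuples of symmetric matrices. The first $t$ answers are equivalent to $\Pi_t(H+\eta W)$, where the increasing orthogonal projections $\Pi_t$ are given by

$$(\Pi_tH)_i=H_i-Q_tH_iQ_t+\sum_{s\le t}w_{s,i}\,Q_t\Big(\sum_lw_{s,l}H_l\Big)Q_t,\qquad Q_t=I-\sum_{s\le t}x_sx_s^T.$$

Given $H$ and the past, the new information is $(\Pi_t-\Pi_{t-1})H$ plus a fresh Gaussian vector with covariance $\eta^2(\Pi_t-\Pi_{t-1})$.

The formula shows that $\Pi_tH$ is a linear function, of norm $O(1)$, of the vectors $H_ix_s$ and the matrices $\sum_lw_{s,l}H_l$ for $s\le t$. By (5.3), the player can compute every $H_i\hat x_s$, where $\hat x_s$ is the rounding of $x_s$. Under the bounds on $\Phi$ and $g_v$ in $\mathcal G$, all the data have size polynomial in $n$. For $C_2$ large, the player can therefore compute $\Pi_tH$ with error at most $n^{-10}$.

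The player applies $\Pi_t-\Pi_{t-1}$ to this approximation, adds fresh Gaussian noise, and passes the resulting answer to the algorithm. Each round changes the law of the answers by at most $n^{-10}/\eta$ in total variation. The total change is $o(1)$, and Lemma 5.2 recovers $e_{T+1}$ from a successful output. □

Call a pair of labels $(e,e')$ *true* for segment $a$ if $\sigma_a(e)=e'$.

**Lemma 5.4.** *Fix a segment and a time $t\le T$. Any set of at most $n^8$ pairs determined by $\mathcal F_t$ contains at most $2n^3$ true pairs in expectation.*

*Proof.* Put $B=n^3$. Condition on $\Phi$, the player's random choices, and the data of all other segments. Let $Z$ consist of the rounded query points and this segment's rounded Hessian answers. It takes at most $2^{O(Tn^2\ln n)}\le2^B$ values.

Fix one possible value $Z_0$. Let $Y$ consist of this segment's pairs $(u_v,b_v)$ and its vector answers at the points listed in $Z_0$. On the event $Z=Z_0$, the whole game can be reconstructed from $Y$, so the set of pairs equals $\mathcal L(Y)$ for a fixed function $\mathcal L$. We bound the probability that $\mathcal L(Y)$ contains $B$ true pairs, without conditioning on $Z=Z_0$.

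The points are now fixed, so Lemma 5.1 applies independently to each switch. Two laws at total variation distance at most $\kappa=n^{-20}$ can be written as $(1-\kappa)\nu+\kappa\nu_\pm$ with a common law $\nu$. We may thus regard each switch as independently *exposed* with probability $\kappa$. Given $Y$, the exposed set and the exposed signs, the remaining signs are independent and uniform.

The probability that at least $B$ switches are exposed is at most $(2^LL\kappa)^B\le4^{-B}$. Suppose that fewer are exposed. If $B$ distinct pairs are all true, their paths share no wire, so each switch lies on at most two of them. These paths prescribe at least $BL/2-B$ unexposed signs. The probability that some $B$ pairs in $\mathcal L(Y)$ are all true is therefore at most

$$n^{8B}\,2^{B-BL/2}\le(2n^{-1/2})^B\le4^{-B}.$$

Summing over $Z_0$, the actual set contains $B$ true pairs with probability at most $2^{1-B}$. Its expected number of true pairs is at most $B+n^82^{1-B}\le2n^3$. □

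**Theorem 5.2.** *Let $n$ be sufficiently large and $m\ge n^{18}$. For every randomized algorithm making at most $n^{1/4}/\ln^2n$ evaluations, there is a problem satisfying Assumption 1 on which it returns an $n^{-6}G_0$-solution with probability less than $1/2$.*

*Proof.* We first show that every player wins with probability $o(1)$. Call a label $e$ *predictable* for segment $a$ at time $t$ if some set $S$ of $n^4$ labels satisfies

$$\Pr(\sigma_a(e)\in S\mid\mathcal F_t)>n^{-1/2}.$$

Let $U_{a,t}$ be the set of these labels. If $|U_{a,t}|\ge n^4$, we can list $n^8$ pairs whose conditional expected number of true pairs exceeds $n^{7/2}$. By Lemma 5.4,

$$\Pr(|U_{a,t}|\ge n^4)\le2n^{-1/2}. \tag{5.5}$$

Each announcement depends only on the public past and on the data of its own segment. By induction, the segments are independent given $\mathcal F_t$. Moreover, the conditional law of a segment at time $t+1$ depends only on $\mathcal F_t$ and on that segment's new announcement.

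At time zero the signs are still independent and uniform, because the law of $(u_v,b_v)$ does not depend on $s_v$. Hence $e_0\notin U_{1,0}$.

Let $t<T$. Given $\mathcal F_t$ and $e_t$, the label $e_{t+1}$ depends only on segment $t+1$, while $U_{t+2,t+1}$ depends only on segment $t+2$. They are therefore conditionally independent. If $e_t\notin U_{t+1,t}$ and $|U_{t+2,t+1}|<n^4$, then $e_{t+1}\in U_{t+2,t+1}$ with conditional probability at most $n^{-1/2}$. With (5.5), this gives

$$\Pr(e_{t+1}\in U_{t+2,t+1})\le\Pr(e_t\in U_{t+1,t})+3n^{-1/2}.$$

Thus $\Pr(e_T\in U_{T+1,T})\le3Tn^{-1/2}$. When $e_T\notin U_{T+1,T}$, the final guess is right with conditional probability at most $n^{-1/2}$. The player wins with probability at most $(3T+1)n^{-1/2}=o(1)$.

By Lemma 5.3 and averaging, there is a problem in $\mathcal G$ on which the algorithm finds an $n^{-1/2}$-solution with probability $o(1)$. To obtain exactly $m$ functions, repeat one of the functions in (5.4). An evaluation of the enlarged problem is simulated by one evaluation of the original, and the bound $G_0\le17n^3$ still holds. Since $n^{-6}G_0\le n^{-1/2}$, the theorem follows. □

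**Corollary 5.1.** *Fix $C\ge18$, and let $n$ be large. Consider the problems satisfying Assumption 1 with $n^{18}\le m\le n^C$, and a relative accuracy $n^{-C}\le\varepsilon/G_0\le n^{-6}$. The optimal worst-case number of evaluations is $\Theta(n)$ for deterministic algorithms. For randomized algorithms with success probability at least $2/3$, it lies between $n^{1/4}/\ln^2n$ and $O(n^{1/4}\ln^3n)$.*

*Proof.* The lower bounds are Theorems 5.1 and 5.2. Evaluations at the origin and at the $n$ coordinate vectors determine the problem. The randomized upper bound follows from Theorem 4.1(1), stopped at its stated budget, since $\Lambda,\Gamma,K=O(\ln n)$. □

## 6. Conclusions

In this paper, we gave a randomized algorithm for convex quadratic minimax problems with $\sum_iA_i\succ0$. It needs $\tilde O(n^{1/4})$ evaluations of the gradients and of a Lagrangian Hessian per digit of accuracy. When the number of functions and the reciprocal of the relative accuracy are large fixed powers of $n$, the exponent $1/4$ is optimal, and deterministic algorithms need $\Theta(n)$ evaluations.

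The constants and the threshold $n^{18}$ have not been optimized, and no claim is made about practical running time. The lower bounds concern polynomial accuracy and do not show that the factor $\log(G_0/\varepsilon)$ is necessary.
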